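# Uniform Consistency of Approximate Solutions in Convex Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex stochastic program on a compact subset of $\mathbb R^k$, we ask which sets of approximate solutions remain, uniformly, approximate solutions of large sampled problems. A capacity determined by the expected cost gives a criterion. Finite capacity implies uniform consistency when the minimizer is unique, and in linear recourse models for any set of minimizers. If the capacity is infinite at every level of approximation, one added row of simple recourse destroys consistency while changing the excess cost by an arbitrarily small fraction. For effective domains of dimension $k\ge2$, a uniformly consistent set containing all but a fraction $\delta^\alpha$ of the $\delta$-minimizers exists in every program if and only if $\alpha<2/(k-1)$.

## 1. Introduction

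This paper concerns the approximate solutions of a convex stochastic program, and how they fare in its sampled versions. The program is

$$\underset{x\in X}{\text{minimize}}\ \ (Ef)(x)=E(f(x,\xi)),\tag{$*$}$$

where $X\subset\mathbb R^k$ is compact and convex, and $f$ is convex in $x$, with the value $+\infty$ allowed. Independent drawings $\xi_1,\xi_2,\dots$ give the problems

$$\underset{x\in X}{\text{minimize}}\ \ F_n(x)=\frac1n\sum_{j=1}^n f(x,\xi_j).\tag{$**$}$$

Let $v^*$ be the optimal value of $(*)$ and $X^*$ its set of minimizers. We call $\varphi=Ef-v^*$ the excess cost, and for $Y\subset X$ we write

$$D=\{x:\varphi(x)<\infty\},\qquad L_\delta=\{x:\varphi(x)\le\delta\},\qquad Y_\delta=Y\cap L_\delta .$$

Following Artstein and Wets [1, Section 4], we say that $Y$ is *uniformly consistent* if for every $\epsilon>0$ there is a $\delta>0$ such that, almost surely,

$$\limsup_{n\to\infty}\Big(\sup_{Y_\delta}F_n-\min_X F_n\Big)\le\epsilon.\tag{1.1}$$

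In [1], $Y$ is called a *manifold of approximations* if $\varphi$ tends to $0$ along sequences in $Y$ that converge to points of $X^*$. A nonconvex example there shows that this does not imply (1.1). Uniform consistency is proved when the costs $f(\cdot,\xi)$ are continuous along $Y$ at $X^*$ and have an integrable bound on $Y$ near $X^*$. For linear recourse, these conditions are verified on polytopes contained in $D$.

An integrable bound is the usual hypothesis in uniform laws of large numbers, see [9, Chapter 7] and Zaman [11], and it is part of Talagrand's characterization [10]. Convexity supplies one on polytopes in $D$, hence on compact subsets of the relative interior of $D$. We know of no earlier result that goes beyond polytopes using only convexity and the expected cost. The issue arises whenever a minimizer lies on a curved part of the boundary of $D$.

Whether $Y$ is a manifold of approximations depends on $\varphi$ alone. We ask whether uniform consistency can also be read off from $\varphi$, and how large a set it can be guaranteed for.

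In Section 2 we associate a capacity with $\varphi$ and prove a dual formula for it. Section 3 gives the criterion. If some $Y_\delta$ has finite capacity, then $Y$ is uniformly consistent, provided that the minimizer is unique or the costs are upper semicontinuous along $Y$ at $X^*$. If no $Y_\delta$ has finite capacity, then (1.1) fails for a program whose excess cost lies between $\varphi$ and $(1+\eta)\varphi$, for any given $\eta>0$. Such a perturbation is unavoidable in a converse, since for a deterministic cost every set is uniformly consistent.

Section 4 gives a sharp integral test for the proportion of $\delta$-minimizers that must be discarded. Linear recourse is treated in Section 5. There we also show that polytopes cannot be improved upon if only $D$ is known, and we find all the uniformly consistent sets in the closing example of [1], restricted to the unit square.

## 2. A Capacity

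The following is assumed throughout. The underlying probability space is complete.

**Assumption 2.1.** The set $X\subset\mathbb R^k$ is compact and convex. The function $f(x,\xi)\in(-\infty,\infty]$ is jointly measurable, is convex and lower semicontinuous in $x$, and is bounded below by an integrable function of $\xi$. The set $D$ is not empty.

Then $\varphi$ is convex and lower semicontinuous, and the compact sets $L_\delta$ decrease to $X^*$ as $\delta\downarrow0$. By [1, Theorem 2.3 and Lemma 3.2],

$$\min_XF_n\to v^*\quad\text{almost surely}.\tag{2.1}$$

The supremum of a lower semicontinuous function over any set equals its supremum over a countable dense subset, so the suprema below are measurable. We write $g^+=\max(g,0)$. The supremum of a nonnegative function over the empty set is $0$.

Call a Borel measure $\mu$ on $X\setminus X^*$ *admissible* if $\int\varphi\,d\mu<\infty$. Such a measure is finite on compact subsets of $X\setminus X^*$, though its total mass may be infinite. Let $M(\mu)$ be the set of barycenters of those probability measures $\nu$ on $X$ that satisfy $\nu\le\mu$ on $X\setminus X^*$. No restriction is placed on $\nu$ within $X^*$. The *capacity* of $A\subset D$ is

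$$\operatorname{cap}(A)=\inf\Big\{\int\varphi\,d\mu:\ \mu\text{ admissible},\ A\subset M(\mu)\Big\},\tag{2.2}$$

with $\inf\emptyset=\infty$. The capacity is countably subadditive. Placing unit masses at the vertices gives

$$\operatorname{cap}(\operatorname{conv}\{x_1,\dots,x_r\})\le\varphi(x_1)+\dots+\varphi(x_r).\tag{2.3}$$

Apart from the free use of $X^*$, the sets $M(\mu)$ are the zonoid regions of Koshevoy and Mosler [5] and the measure-generated sets of Huang and Slomka [4]. The latter authors study (2.2), with a norm in place of $\varphi$, as a fractional vertex index. The next lemma adapts a known description of these sets. The computation in it is the one behind the formula for conditional value-at-risk [7].

**Lemma 2.2.** *Let $\mu$ be admissible. A point $y\in X$ belongs to $M(\mu)$ if and only if $g^+(y)\le\int g^+d\mu$ for every affine function $g$ that is negative on $X^*$.*

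**Proof.** Necessity is Jensen's inequality. For the converse, note that the restriction $\nu\le\mu$ can be tested on nonnegative continuous functions with compact support in $X\setminus X^*$. It is therefore preserved under weak convergence, and $M(\mu)$ is compact and convex.

Suppose that $y\notin M(\mu)$, and choose $a$ with $\langle a,y\rangle>\max_{M(\mu)}\langle a,\cdot\rangle$. Let $s=\max_{X^*}\langle a,\cdot\rangle$. Let $t$ be the smallest number $t\ge s$ with $\mu\{\langle a,x\rangle>t\}\le1$.

The restriction of $\mu$ to $\{\langle a,x\rangle>t\}$ can be completed to a probability measure $\nu$, with $\nu\le\mu$ off $X^*$, by adding mass on $\{\langle a,x\rangle=t\}$. If $t>s$ this is possible because $\mu\{\langle a,x\rangle\ge t\}\ge1$. If $t=s$ we use a point of $X^*$.

Put $g=\langle a,\cdot\rangle-t$. The value of $g$ at the barycenter of $\nu$ is $\int g^+d\mu$, so $g(y)>\int g^+d\mu$. Subtracting a small positive constant makes $g$ negative on $X^*$ and preserves this inequality. $\square$

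A finite family of affine functions $g_1,\dots,g_m$ is *subordinate* if $g_1^++\dots+g_m^+\le\varphi$ on $X$.

**Theorem 2.3.** *For every $A\subset D$,*

$$\operatorname{cap}(A)=\sup\Big\{\sum_i\sup_Ag_i^+:\ (g_i)\text{ subordinate}\Big\}.\tag{2.4}$$

**Proof.** Denote the right hand side by $\kappa$. The members of a subordinate family are nonpositive on $X^*$. Hence, if $A\subset M(\mu)$, Jensen's inequality gives

$$\sum_i\sup_Ag_i^+\le\sum_i\int g_i^+d\mu\le\int\varphi\,d\mu .$$

Thus $\kappa\le\operatorname{cap}(A)$.

Suppose now that $\kappa<\infty$. Let $g_1,g_2,\dots$ be dense among the affine functions that are negative on $X^*$, and put $s_i=\sup_Ag_i^+$. Fix $m$. Let $\Gamma$ be the convex cone of vectors $(r_0,r_1,\dots,r_m)$ for which some finitely supported measure $\mu$ on $D\setminus X^*$ satisfies

$$\int\varphi\,d\mu\le r_0,\qquad\int g_i^+d\mu\ge r_i\quad(i=1,\dots,m).$$

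We claim that $(\kappa,s_1,\dots,s_m)$ lies in the closure of $\Gamma$. Otherwise separation yields $\lambda_0,\dots,\lambda_m\ge0$ with

$$\sum_{i=1}^m\lambda_ig_i^+\le\lambda_0\varphi\ \text{ on }D,\qquad\sum_{i=1}^m\lambda_is_i>\lambda_0\kappa .$$

Since $A\subset D$, these inequalities exclude $\lambda_0=0$. The family $(\lambda_ig_i/\lambda_0)$ is then subordinate, which contradicts the definition of $\kappa$.

We thus obtain measures $\mu_m$ with $\int\varphi\,d\mu_m\le\kappa+1/m$ and $\int g_i^+d\mu_m\ge s_i-1/m$ for $i\le m$. They are uniformly bounded on each compact subset of the locally compact space $X\setminus X^*$. Hence a subsequence converges vaguely to a measure $\mu$, and lower semicontinuity gives $\int\varphi\,d\mu\le\kappa$.

Each $g_i^+$ has compact support in $X\setminus X^*$, so $\int g_i^+d\mu\ge s_i$. By continuity, $\int g^+d\mu\ge\sup_Ag^+$ for every affine $g$ that is negative on $X^*$. Lemma 2.2 gives $A\subset M(\mu)$. $\square$

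Gale, Klee and Rockafellar [3] proved that a finite convex function on a polytope is upper semicontinuous. We need a counterpart for $M(\mu)$. It is akin to Samet's theorem [8] that vector measures are open maps.

**Lemma 2.4.** *Suppose that $X^*=\{0\}$ and that $\mu$ is admissible. Let $h:\mathbb R^k\to[0,\infty]$ be convex and lower semicontinuous, with $h(0)=0$ and $\int h\,d\mu<\infty$. Then $h(y)\to0$ as $y\to0$ in $M(\mu)$.*

**Proof.** Put $\bar h(y,m)=mh(y/m)$ for $m>0$, and $\bar h(0,0)=0$. This function is subadditive. By Jensen's inequality and $h(0)=0$,

$$\bar h\Big(\int x\rho\,d\mu,\ m\Big)\le\int h\rho\,d\mu\qquad\text{if }\rho\ge0\text{ and }\int\rho\,d\mu\le m.\tag{2.5}$$

We prove the following claim by induction on the dimension of a subspace $V$. *If $0\le\rho_j\le1$ vanish outside $V$, if $\int\rho_jd\mu\le m_j\le1$, and if $y_j=\int x\rho_jd\mu\to0$, then $\bar h(y_j,m_j)\to0$.* The lemma is the case $V=\mathbb R^k$, $m_j=1$. The case $V=\{0\}$ is trivial, and we may pass to subsequences freely.

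If $m_j\to0$, we may assume that $\rho_j\to0$ almost everywhere. Then (2.5) and dominated convergence finish the proof. So let $m_j$ be bounded away from $0$. If $h$ is finite on a neighborhood of $0$ in $V$, its restriction to $V$ is continuous at $0$, and we are done.

Otherwise there is a nonzero $u\in V$ with $\langle u,x\rangle\le0$ at every $x\in V$ where $h$ is finite, hence $\mu$-almost everywhere on $V$. Let $B=\{x\in V:\langle u,x\rangle<0\}$. Then

$$\int_B|\langle u,x\rangle|\rho_j\,d\mu=-\langle u,y_j\rangle\to0,$$

so we may assume that $\rho_j\to0$ almost everywhere on $B$. Consequently $\int_Bh\rho_jd\mu\to0$. Also $y_j'=\int_Bx\rho_jd\mu\to0$, because the region $|x|\le r$ contributes at most $r$, and $\mu$ is finite outside it. With $m_j'=\int_B\rho_jd\mu$, subadditivity and (2.5) give

$$\bar h(y_j,m_j)\le\bar h(y_j-y_j',\,m_j-m_j')+\int_Bh\rho_j\,d\mu .$$

The first term tends to $0$ by the induction hypothesis for $V\cap u^\perp$. $\square$

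## 3. A Criterion for Uniform Consistency

We first remove an affine part from the costs. Fix $x^*\in X^*$.

**Lemma 3.1.** *There is an integrable vector $\gamma(\xi)$ such that the function*

$$h(x,\xi)=f(x,\xi)-f(x^*,\xi)-\langle\gamma(\xi),x-x^*\rangle$$

*is, for almost every $\xi$, nonnegative on $\operatorname{cl}D$ and zero on $X^*$. On $D$, both $(Eh)(x)$ and $\langle E\gamma,x-x^*\rangle$ are nonnegative, and their sum is $\varphi(x)$.*

**Proof.** We work in the affine hull of $D$, with $f=\infty$ outside $X$. For a convex random lower semicontinuous function whose expectation is proper and has a domain $D$ with nonempty interior,

$$\partial(Ef)(x^*)=E\,\partial f(x^*,\xi)+N_D(x^*),$$

see [9, Theorem 7.47]. Here $N_D$ is the normal cone, and the expectation is taken over integrable selections. Since $0\in\partial(Ef)(x^*)$, there is an integrable selection $\gamma$ with $-E\gamma\in N_D(x^*)$.

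This gives all the assertions except the vanishing on $X^*$. Since $0\le Eh\le\varphi$, the function $h(\cdot,\xi)$ vanishes almost surely on a countable dense subset of $X^*$. By lower semicontinuity it then vanishes on $X^*$. $\square$

**Theorem 3.2.** *Suppose that $\operatorname{cap}(Y_{\delta_0})<\infty$ for some $\delta_0>0$. Suppose also that $X^*$ is a single point, or that*

(U) *for almost every $\xi$, the restriction of $f(\cdot,\xi)$ to $Y_{\delta_0}\cup X^*$ is upper semicontinuous at each point of $X^*$.*

*Then $Y$ is uniformly consistent, and $Y_{\delta_0}$ is a manifold of approximations.*

**Proof.** Let $\mu$ be admissible with $Y_{\delta_0}\subset M(\mu)$. It is concentrated on $D$. Define

$$\beta(\xi)=\int h(x,\xi)\,d\mu(x),\qquad\beta_\delta(\xi)=\sup_{y\in Y_\delta}h(y,\xi).$$

Tonelli's theorem gives $E\beta\le\int\varphi\,d\mu<\infty$. Since $h$ vanishes on $X^*$, Jensen's inequality gives $\beta_\delta\le\beta$ almost surely for $\delta\le\delta_0$.

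If $X^*$ is a single point, apply Lemma 2.4 to $h(\cdot,\xi)$, set equal to $\infty$ outside $\operatorname{cl}D$. This shows that (U) holds in that case too.

Any sequence $y_j\in Y_{\delta_j}$ with $\delta_j\to0$ has a subsequence converging to a point of $X^*$. Hence (U) implies that $\beta_\delta\downarrow0$ almost surely as $\delta\downarrow0$, and therefore $E\beta_\delta\to0$.

Let $\gamma_n$ be the average of $\gamma(\xi_1),\dots,\gamma(\xi_n)$. For $y\in Y_\delta$, Lemma 3.1 yields

$$F_n(y)\le F_n(x^*)+\delta+|\gamma_n-E\gamma|\operatorname{diam}X+\frac1n\sum_{j=1}^n\beta_\delta(\xi_j).$$

By the strong law and (2.1), the left hand side of (1.1) is almost surely at most $\delta+E\beta_\delta$. This proves uniform consistency.

Finally, let $y_j\in Y_{\delta_0}$ converge to a point of $X^*$. Then $(Eh)(y_j)\to0$ by (U) and dominated convergence. The affine function $\langle E\gamma,\cdot-x^*\rangle$ vanishes on $X^*$, so $\varphi(y_j)\to0$. $\square$

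For the converse we add to the cost a term $G^+(x,\zeta)$, where $G$ is affine in $x$, and $\zeta$ takes countably many values and is independent of $\xi$. We call this *adding a row of simple recourse*, since

$$G^+(x,\zeta)=\min\{z_1:\ z_1-z_2=G(x,\zeta),\ z\ge0\}.$$

A tilde marks the quantities of the enlarged program.

**Lemma 3.3.** *For $m\ge1$, let $A_m\subset X$, and let $(g_{m,i})_i$ be a finite family of affine functions, each positive somewhere on $A_m$, with $\sum_i\sup_{A_m}g_{m,i}^+\ge4^m$. Then a row can be added such that $EG^+=\sum_{m,i}g_{m,i}^+$ and, almost surely for all large $m$,*

$$\sup_{A_m}\tilde F_n\ge\min_XF_n+2^{m-2}\qquad\text{whenever }4^m\le n<4^{m+1}.$$

**Proof.** Put $w_{m,i}=\sup_{A_m}g_{m,i}^+$ and $W_m=\sum_iw_{m,i}$. Let $\zeta=(m,i)$ with probability $p_{m,i}=2^{-m}w_{m,i}/W_m$, and in that event let $G=g_{m,i}/p_{m,i}$. The expectation of $G^+$ is as stated.

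When the first coordinate of $\zeta$ is $m$, the supremum of $G^+$ over $A_m$ is $2^mW_m\ge8^m$. The probability that this happens in none of the first $4^m$ drawings is at most $\exp(-2^m)$. The Borel–Cantelli lemma completes the proof, since $8^m/4^{m+1}=2^{m-2}$. $\square$

**Theorem 3.4.** *Suppose that $\operatorname{cap}(Y_\delta)=\infty$ for every $\delta>0$. Let $\eta>0$, and let $\delta_n$ be any positive sequence decreasing to $0$. Then a row of simple recourse can be added so that the optimal value is unchanged,*

$$\varphi\le\tilde\varphi\le(1+\eta)\varphi,\tag{3.1}$$

*and almost surely*

$$\sup\{\tilde F_n(y):y\in Y,\ \tilde\varphi(y)\le\delta_n\}-\min_X\tilde F_n\to\infty .\tag{3.2}$$

**Proof.** Let $A_m=Y_\delta$ with $\delta=\delta_{4^{m+1}}/(1+\eta)$. By Theorem 2.3 there is a subordinate family whose suprema over $A_m$ add up to at least $8^m/\eta$. Discard the members that are nowhere positive on $A_m$, multiply the others by $\eta2^{-m}$, and apply Lemma 3.3.

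We get $0\le EG^+\le\eta\varphi$, which preserves the optimal value and gives (3.1). For $n<4^{m+1}$ we have $\tilde\varphi\le\delta_n$ on $A_m$. Now (3.2) follows from Lemma 3.3 and from (2.1), applied to both programs. $\square$

By (3.1), the two programs have the same domain, the same minimizers and the same manifolds of approximations. By (3.2), consistency fails even in probability, however rapidly the prescribed tolerances $\delta_n$ decrease.

**Remark 3.5.** The capacity is also an exact worst case at each sample size. For $A\subset D$ and every $n$,

$$\operatorname{cap}(A)=\sup\ E\Big(\sup_{y\in A}\frac1n\sum_{j=1}^nh(y,\xi_j)\Big),$$

where the outer supremum is over nonnegative costs $h$, on any probability space, that satisfy Assumption 2.1 and $Eh\le\varphi$. The right hand side is at most $\operatorname{cap}(A)$ by the estimate on $\beta$ above. Conversely, take a subordinate family $g_1,\dots,g_m$. Let $h=g_i^+/\pi$ with probability $\pi$ for each $i$, and $h=0$ otherwise. The samples with exactly one nonzero drawing contribute $(1-m\pi)^{n-1}\sum_i\sup_Ag_i^+$. Let $\pi\to0$ and use (2.4).

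## 4. The Proportion of Consistent Approximations

In this section $k\ge2$ and $D$ has nonempty interior. Domains of lower dimension are handled in their affine hulls. Put $p=(k-1)/2$, and let $\theta:(0,1]\to(0,1]$ be nondecreasing. We look for a uniformly consistent set $Y$ with

$$\operatorname{vol}(L_\delta\setminus Y)\le\theta(\delta)\operatorname{vol}(L_\delta).\tag{4.1}$$

The decisive condition is

$$\int_0^1\theta(\delta)^{-p}\,d\delta<\infty.\tag{4.2}$$

For $\theta(\delta)=\delta^\alpha$ it reads $\alpha<2/(k-1)$.

We use a classical fact. There is a constant $c_k$ such that, for each $N\ge1$, every convex body $L\subset\mathbb R^k$ contains a polytope $P$ with at most $N$ vertices and

$$\operatorname{vol}(L\setminus P)\le c_kN^{-1/p}\operatorname{vol}(L).\tag{4.3}$$

Macbeath [6] showed that the ball is the worst case, and the rate follows from Bronshtein and Ivanov [2].

**Theorem 4.1.** *Suppose that* (4.2) *holds. Then there is a compact manifold of approximations $Y$, depending only on $\varphi$ and $\theta$, that is uniformly consistent and satisfies* (4.1) *for all $\delta\in(0,1]$.*

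**Proof.** For $j\ge0$, choose $P_j\subset L_{2^{-j}}$ as in (4.3), with

$$N_j=\Big\lceil\big(2^kc_k/\theta(2^{-j-1})\big)^p\Big\rceil .$$

Since $\theta$ is monotone, (4.2) implies $\sum_jN_j2^{-j}<\infty$. Let $Y=X^*\cup\bigcup_jP_j$. This set is compact, and $\operatorname{cap}(Y)<\infty$ by (2.3).

Let $2^{-j-1}<\delta\le2^{-j}$. Convexity gives $L_{2^{-j}}\subset2L_\delta-x^*$. Therefore

$$\operatorname{vol}(L_\delta\setminus Y)\le\operatorname{vol}(L_{2^{-j}}\setminus P_j)\le2^{-k}\theta(\delta)\operatorname{vol}(L_{2^{-j}})\le\theta(\delta)\operatorname{vol}(L_\delta).$$

It remains to verify (U). The sum of $h(x,\xi)$ over the vertices of all the $P_j$ has finite expectation, so it is almost surely finite. For such $\xi$, the function $h(\cdot,\xi)$ is finite on each $P_j$, hence upper semicontinuous there by [3], and $\sup_{P_j}h(\cdot,\xi)\to0$. As $h(\cdot,\xi)$ vanishes on $X^*$, condition (U) follows. Apply Theorem 3.2 with $\delta_0=1$. $\square$

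When (4.2) fails, a single program rules out all the candidates $Y$.

**Theorem 4.2.** *Suppose that* (4.2) *fails. Then there is a program on a box in $\mathbb R^k$, with a linear cost and one row of simple recourse, whose domain has nonempty interior and in which no measurable set satisfying* (4.1) *for all small $\delta$ is uniformly consistent.*

**Proof.** Note that $\theta(\delta)\to0$ as $\delta\to0$. Write $x=(x',x_k)$ and let

$$X=[-1,1]^{k-1}\times[0,1],\qquad\Delta(x)=x_k-|x'|^2,\qquad K_\delta=\{x:\Delta(x)\ge0,\ x_k\le\delta\}.$$

Then $\operatorname{vol}(K_\delta)=c_0\delta^{p+1}$ for a constant $c_0$. For $w\in\mathbb R^{k-1}$ and $s\ge0$, the function

$$g_{w,s}(x)=s-\Delta(x)-|x'-w|^2$$

is affine. We use two collections of such functions.

The first consists of the $g_{w,0}$, with $w$ running through a dense sequence. The sum of their positive parts is $0$ on $K_1$ and $\infty$ on $X\setminus K_1$.

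For the second, put $\delta_j=4^{-j}$ and $s_j=\Lambda\theta(2\delta_j)\delta_j$, where $\Lambda$ is chosen below. Consider only those $j\ge1$ for which $s_j\le\delta_j/200$. Let $W_j$ be a maximal set of points in the shell $0.6\sqrt{\delta_j}\le|w|\le0.9\sqrt{\delta_j}$ with mutual distances at least $2\sqrt{s_j}$. Comparing volumes gives

$$|W_j|\ge c_1(\delta_j/s_j)^p,$$

with $c_1>0$ depending only on $k$. Take $\Lambda=2\cdot4^{p+1}/c_1$. The second collection consists of the functions

$$\frac{\delta_j}{4s_j}\,g_{w,s_j},\qquad w\in W_j.\tag{4.4}$$

The caps $K_1\cap\{g_{w,s_j}>0\}$ lie in $\{\delta_j/4<x_k<\delta_j\}$ and are pairwise disjoint. Hence the positive parts of the functions (4.4) add up to at most $x_k$ on $K_1$.

Enumerate the two collections together as $g_1,g_2,\dots$. Let $\xi=i$ with probability $2^{-i}$, and put $f(x,i)=x_k+2^ig_i^+(x)$. Then $D=K_1$, $v^*=0$, and $x_k\le\varphi(x)\le2x_k$ on $D$.

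Let $Y$ satisfy (4.1) for all small $\delta$. Since $K_\delta\subset L_{2\delta}\subset K_{2\delta}$, for large $j$ we have

$$\operatorname{vol}(K_{\delta_j}\setminus Y)\le c_0\,\theta(2\delta_j)(2\delta_j)^{p+1}.$$

Each of the smaller caps $K_1\cap\{g_{w,s_j}\ge s_j/2\}$ has volume $c_0(s_j/2)^{p+1}$. The number of them that $Y$ misses at scale $j$ is therefore at most

$$4^{p+1}\Lambda^{-1}(\delta_j/s_j)^p\le|W_j|/2 .$$

On each smaller cap, the corresponding function (4.4) is at least $\delta_j/8$, and $\varphi\le2\delta_j$. Thus for every $\delta>0$ there is a $j_0$ with

$$\sum_i\sup_{Y_\delta}g_i^+\ge\frac{c_1}{16\Lambda^p}\sum_{j\ge j_0}\delta_j\,\theta(2\delta_j)^{-p}=\infty .$$

The series diverges because $\theta$ is monotone and (4.2) fails.

Hence $Z(\xi)=\sup_{Y_\delta}f(\cdot,\xi)$ has infinite expectation, and $\limsup Z(\xi_n)/n=\infty$ almost surely. Since $f\ge0$, we have $\sup_{Y_\delta}F_n\ge Z(\xi_n)/n$. Together with (2.1), this contradicts (1.1). $\square$

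**Remark 4.3.** The same geometry gives a critical order of tangency. Let $D=K_1$, let $\varphi$ lie between two positive multiples of $x_k$ on $D$, and let $Y=\{x\in D:\Delta(x)\ge|x'|^\tau\}$ with $\tau\ge2$. Then some $Y_\delta$ has finite capacity if and only if

$$\tau<\frac{2(k+1)}{k-1}=2+\frac2p .$$

Suppose that the inequality fails, and use (4.4) with $s_j=2\delta_j^{\tau/2}$. Every smaller cap meets $Y$, so scale $j$ contributes at least a constant times $\delta_j^{1-p(\tau/2-1)}$ to (2.4). These contributions are not summable.

Suppose that it holds. Let $\mu$ be the image of the measure $C|w|^{-\tau p}dw$ on $0<|w|\le1$ under the map $w\mapsto(w,|w|^2)$. This measure is admissible. A point $y\ne0$ of $Y_\delta$ is the barycenter of the image of the uniform distribution on the ball with center $y'$ and squared radius $\Delta(y)(k+1)/(k-1)$. The density of that distribution is a constant times $\Delta(y)^{-p}$, and on the ball $|w|$ is at most a constant times $\Delta(y)^{1/\tau}$. So $Y_\delta\subset M(\mu)$ for $C$ large and $\delta$ small.

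## 5. Linear Recourse

Let $X=\{x:Ax=b,\ x\ge0\}$ be bounded, and let $f(x,\xi)=\langle c,x\rangle+Q(x,\xi)$, where

$$Q(x,\xi)=\inf\{\langle q(\xi),z\rangle:\ W(\xi)z=d(\xi)+T(\xi)x,\ z\ge0\}.$$

We assume that $D\neq\emptyset$ and that integrable dual feasibility [1, Assumption 5.1] holds. Assumption 2.1 then follows from [1, Proposition 5.3] and the convexity of $Q(\cdot,\xi)$. Adding a row of simple recourse produces a problem of the same kind.

The function $Q(\cdot,\xi)$ is polyhedral, so it is continuous on its closed effective domain. Almost surely that domain contains a countable dense subset of $D$, and hence all of $D$. Thus (U) holds for every $Y$.

**Corollary 5.1.** *For such a problem and any $Y\subset X$, the following are equivalent.*

(i) *Some $Y_\delta$, $\delta>0$, has finite capacity.*

(ii) *$Y$ is uniformly consistent in every such problem on $X$ whose excess cost lies between two positive multiples of $\varphi$.*

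(iii) *For some $\eta>0$, the set $Y$ is uniformly consistent after the addition of any row of simple recourse with $EG^+\le\eta\varphi$.*

**Proof.** Condition (i) is unchanged when $\varphi$ is replaced by an excess cost as in (ii). So Theorem 3.2 shows that (i) implies (ii). Clearly (ii) implies (iii), and Theorem 3.4 shows that (iii) implies (i). $\square$

The gain over polytopes comes from knowing the size of $\varphi$. We show next that nothing can be gained from $D$ alone. This is a converse to [1, Proposition 5.4], in the spirit of the converse in [3].

**Lemma 5.2.** *Let $C\subset\mathbb R^m$ be a $\sigma$-compact convex cone containing $0$, and let $B\subset C$. Then at least one of the following holds.*

(a) *$B$ is contained in a finitely generated subcone of $C$.*

(b) *There is a sequence of linear functionals, each positive somewhere on $B$, of which only finitely many are positive at any given point of $C$.*

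**Proof.** We use induction on $m$, the case $m=0$ being trivial. If the subspace $C\cap(-C)$ is nontrivial, pass to the quotient by it, from which both alternatives lift. So assume that $C\cap(-C)=\{0\}$, and normalize $B$ to consist of unit vectors.

Suppose that some $u\in\operatorname{cl}B$ lies outside $C$. The convex set $C\setminus\{0\}$ is an increasing union of compact convex sets. The cones $C_n$ that they generate are closed and omit $u$. Each $C_n$ can therefore be separated from some point of $B$, which gives (b).

Suppose now that $\operatorname{cl}B\subset C$. For each $u\in\operatorname{cl}B$, apply the induction hypothesis in the quotient by $\mathbb Ru$. If (b) holds in one of these quotients, it lifts. Otherwise, for each $u$, the set $B$ lies in a cone generated by $u$, $-u$ and finitely many $x_1,\dots,x_r\in C$.

Every element $v$ of this cone has a representation with coefficients at most $\lambda|v|$, for a fixed $\lambda$. Apply this to $v=y-u$ with $y\in B$. It follows that the points of $B$ within distance $1/\lambda$ of $u$ lie in the cone generated by $u,x_1,\dots,x_r$. Compactness of $\operatorname{cl}B$ gives (a). $\square$

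**Proposition 5.3.** *Let $Y\subset D$ be compact and not contained in any polytope lying in $D$. Let $\eta>0$. Then a row of simple recourse can be added such that $EG^+$ is finite on $D$, is continuous and at most $\eta$ on $Y$, and yet $\sup_Y\tilde F_n\to\infty$ almost surely.*

**Proof.** The set $D=\bigcup_nL_n$ is $\sigma$-compact. Apply Lemma 5.2 to $B=Y\times\{1\}$ and the cone generated by $D\times\{1\}$. Alternative (a) is excluded. So there are affine functions $g_n$ with $\max_Yg_n=1$, of which only finitely many are positive at each point of $D$.

The functions $g_n^+$ are bounded and tend to $0$ pointwise on $Y$, hence weakly in the space of continuous functions on $Y$. By Mazur's theorem there are convex combinations of them, with disjoint finite index sets, the $m$th of which is at most $\eta8^{-m}$ on $Y$. Multiply the terms of the $m$th combination by $4^m$, and apply Lemma 3.3 with $A_m=Y$.

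The series for $EG^+$ is a finite sum at each point of $D$. On $Y$ it converges uniformly, to a sum not exceeding $\eta$. The last assertion follows from Lemma 3.3 and (2.1). $\square$

We close with an example in which no perturbation is needed for the converse.

**Example 5.4.** Take the problem of [1, Example 5.5] on $X=[0,1]^2$. The cost is

$$f(x,\xi)=\big(\xi^2x_1-(\xi^2-\xi)x_2\big)^+,$$

and $\xi=2^l$ with probability $2^{-l}$, for $l\ge1$. For $x_2>0$ put $t(x)=1-x_1/x_2$. Then

$$\varphi(x)=x_2\sum_{l\ge1}\big(1-2^lt(x)\big)^+ .$$

Thus $X^*=\{x_1\le x_2/2\}$ and $D=\{x_1<x_2\}\cup\{0\}$. When $2^{-l-1}<t(x)\le2^{-l}$ with $l\ge1$, the value $\varphi(x)$ lies between $(l-2)x_2$ and $lx_2$. For $Y\subset X$ define

$$r_l(\delta)=\sup\{x_2:\ x\in Y_\delta,\ x_2>0,\ t(x)\le2^{-l}\}.$$

We claim that *$Y$ is uniformly consistent if and only if $\sum_lr_l(\delta)<\infty$ for some $\delta>0$.*

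The expectation of $\sup_{Y_\delta}f(\cdot,\xi)$ is at least $\frac12\sum_lr_{l+1}(\delta)$. If this is infinite for every $\delta$, then (1.1) fails, as at the end of the proof of Theorem 4.2.

Suppose that the series converges for some $\delta$, and write $r_l=r_l(\delta)$. Let $\mu$ have mass $r_l-r_{l+1}$ at the point $w_l=(1-2^{-l-1},1)$, for each $l\ge1$. Then

$$\int\varphi\,d\mu\le\sum_l(l+1)(r_l-r_{l+1})<\infty .$$

Let $y\in Y_\delta\setminus X^*$, with $2^{-l-1}<t(y)\le2^{-l}$. The restriction of $\mu$ to $\{w_i:i\ge l\}$ has mass $r_l\ge y_2$, and its barycenter satisfies $t\le2^{-l-1}$. Normalize this restriction, and mix it with a unit mass at $(\frac12,1)\in X^*$ so that the barycenter becomes $y/y_2$. Give the mixture weight $y_2$, and place the remaining mass at the origin. This shows that $y\in M(\mu)$, and Theorem 3.2 proves the claim.

In particular, let $Y$ consist of the origin and the points $\rho_l(1-2^{-l},1)$, $l\ge2$, with $\rho_l\downarrow0$. No polytope in $D$ contains $Y$. For $\rho_l=l^{-2}$ the set is nevertheless uniformly consistent. For $\rho_l=1/(l\log l)$ it is a compact manifold of approximations that is not uniformly consistent.
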